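# Projection-free Online Convex Optimization from Values Alone: Curved Sets versus Smooth Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*— Projection-free bandit algorithms see only a few values of each loss. From the constraint set, however, they still receive a whole vector in every round, namely a gradient of its support function. We study whether this gradient can also be replaced by values. Consider $T$ rounds of oblivious convex Lipschitz losses on a set in $\mathbb R^d$ with known inner and outer balls, with two loss values and one support value per round. On strongly convex sets, the optimal two-point rate $O(\sqrt{dT})$ remains attainable. On general sets, the minimax regret is $d^{1/4}T^{3/4}$ up to a factor $O(\log^{1/4}d)$, for large $d$ and $d\le T\le d^3/\log^6 d$. Smooth losses do not restore the two-point rate: the regret is $\Omega((d/\log d)^{1/3}T^{2/3})$ for $d\le T\le d^{5/2}/\log^6d$. Both lower bounds hold on well-rounded sets and with full information about the losses. For shorter polynomial horizons, they also hold for learners that may leave the set with constant probability.**

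## I. INTRODUCTION

Projection-free online algorithms replace projections onto the constraint set $\mathcal K\subset\mathbb R^d$ by linear optimization over it. One linear optimization per round gives regret $O(T^{3/4})$ in general [8], and $O(\sqrt d\,T^{2/3})$ for smooth losses [9]. Two give $\tilde O(\sqrt T)$ on strongly convex sets [13]. A separate line of work replaces the gradient of the loss by two of its values [2]. The optimal regret is then of order $\sqrt{dT}$ [6], [15].

Ding and Lavaei [5] combined the two restrictions. They obtained regret $O(dT^{2/3})$ from two loss values per round on strongly convex sets, and the same exponent of $T$ from $d+1$ values for smooth losses. They concluded that either structure makes up for missing gradients. Their algorithms nevertheless rely on a second kind of gradient. As Lemma 1 of [5] records, the linear optimization oracle is the gradient of the *linear value oracle*, which reports the optimal value of a linear objective without a solution. This leads to the question: *Can the constraint set, like the losses, be accessed through a constant number of values per round, and which problem structures make this possible at the optimal two-point rate?*

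We show that the two structures of [5] behave differently. With two loss values and one linear value per round, the results are as follows. The lower bounds assume that $d$ is large.

- On $\alpha$-strongly convex sets, the regret is $O(\sqrt{(1+1/\alpha)dT})$ (Theorem 1).
- On general sets, the minimax regret is $O(d^{1/4}T^{3/4})$ and $\Omega((d/\log d)^{1/4}T^{3/4})$ for $d\le T\le d^3/\log^6d$ (Theorems 2 and 3).
- On general sets with smooth losses, it is $\Omega((d/\log d)^{1/3}T^{2/3})$ for $d\le T\le d^{5/2}/\log^6d$ (Theorem 3).
- These lower bounds survive a constant probability of infeasibility for $T\le d^{5/3}/\log^6d$ and $T\le d^{3/2}/\log^6d$, respectively (Theorem 4).

The upper bounds combine known tools, and the lower bounds are the main contribution. Finite differences simulate one linear optimization with about $d$ values. The lower bounds show that, on general sets and in the stated ranges, no estimator can amortize this cost by more than a logarithmic factor.

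The closest online lower bounds concern linear optimization calls. Sinha [16], Weibel et al. [18] and Aggarwal [3] proved that $T^{3/4}$ is the optimal dimension-free rate, and [3] also proves $\Omega(T^{2/3})$ for smooth losses. These bounds carry over to the value oracle, but without the factors $d^{1/4}$ and $d^{1/3}$. We borrow the phase losses of [3]. The argument there uses almost sure feasibility to confine the learner to the hull of the inner ball and the returned vertices. A value oracle returns no vertices, and Theorem 4 drops almost sure feasibility, so different arguments are needed.

For offline problems, Kerger [10] and Zhang et al. [20] proved near-optimal lower bounds for exact function values, and Vempala [17] treated membership queries. We use ideas from [10] and [20], as indicated below. Their offline complexity at accuracy $\varepsilon$ is at most of order $d/\varepsilon^2$, which corresponds to regret $\sqrt{dT}$. The online complexity found here is of order $d/\varepsilon^4$, up to a logarithm.

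**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathcal B$ and $\mathcal S$ are the unit ball and sphere of $\mathbb R^d$, and $d\ge2$. We write $e_i$ for standard basis vectors and $[n]=\{1,\dots,n\}$. Logarithms are natural. The symbol $o(\cdot)$ refers to $d\to\infty$, uniformly over the permitted parameters. Constants are not optimized.

## II. PRELIMINARIES

In round $t\in[T]$, the learner makes oracle calls, plays points $y_{t,1},\dots,y_{t,k}$, and observes their losses. Its regret is
$$\mathcal R_T=\frac1k\sum_{t=1}^T\sum_{i=1}^kf_t(y_{t,i})-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

**Assumption 1.** *The set $\mathcal K$ is compact and convex, and $r\mathcal B\subseteq\mathcal K\subseteq\mathcal B$ for a known $r>0$.*

**Assumption 2.** *The losses $f_t:\mathbb R^d\to\mathbb R$ are convex, $1$-Lipschitz and fixed in advance.*

The learner is not given $\mathcal K$. It may use arbitrary measurable randomized rules. It is *feasible* if, on every instance of the class under consideration, all its plays lie in $\mathcal K$ almost surely.

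A loss is *$1$-smooth* if its gradient is $1$-Lipschitz. The set is *$\alpha$-strongly convex* if
$$\gamma x+(1-\gamma)x'+\tfrac\alpha2\gamma(1-\gamma)\|x-x'\|^2\mathcal B\subseteq\mathcal K\qquad\text{for all }x,x'\in\mathcal K,\ \gamma\in[0,1].$$

### A. Linear optimization and linear value oracles

The two oracles are exact:
$$\mathrm{LP}(\theta)\in\operatorname*{argmax}_{x\in\mathcal K}\langle\theta,x\rangle,\qquad \mathrm{VAL}(\theta)=h(\theta)=\max_{x\in\mathcal K}\langle\theta,x\rangle .$$
The tie-breaking rule of LP is part of the instance. The function $h$ is convex and $1$-Lipschitz, with subgradient $\mathrm{LP}(\theta)$. Our algorithms call only VAL. The next lemma adds a feasibility check to the random finite differences of [11].

**Lemma 1.** *Given $\theta\in\mathbb R^d$ and $\delta\in(0,1)$, one can use $2d+1$ VAL calls to produce a random point $v$ that always lies in $\mathcal K+\delta\mathcal B$ and satisfies $\mathbb E\langle\theta,v\rangle\ge h(\theta)-2\delta(1+\|\theta\|)$.*

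*Proof.* Let $s=\delta/\sqrt d$ and $\tau=s\delta^2/d$. Draw $\theta'$ uniformly from $\theta+[-s,s]^d$ and compute
$$D_i^\pm=\pm\big(h(\theta'\pm\tau e_i)-h(\theta')\big)/\tau .$$
Return $v=D^+$ if $\sum_i(D_i^+-D_i^-)\le\delta$, and $v=0$ otherwise.

Convexity gives $D_i^-\le \mathrm{LP}(\theta')_i\le D_i^+$. If the test passes, then $\|v-\mathrm{LP}(\theta')\|\le\delta$, and hence $\langle\theta,v\rangle\ge h(\theta)-2\delta-\delta\|\theta\|$.

Since $D_i^+(\theta')=D_i^-(\theta'+\tau e_i)$ and $|D_i^\pm|\le1$, integration over the $i$-th coordinate gives $\mathbb E(D_i^+-D_i^-)\le\tau/s$. By Markov's inequality, the test fails with probability at most $\delta$. A failure loses $h(\theta)\le\|\theta\|$. □

### B. Gradient estimates from bandit feedback

Let $\hat f_t(x)$ be the average of $f_t$ over $x+\delta\mathcal B$, so that $f_t\le\hat f_t\le f_t+\delta$. For $u_t$ uniform on $\mathcal S$, the estimator
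$$g_t=\frac d{2\delta}\big(f_t(x+\delta u_t)-f_t(x-\delta u_t)\big)u_t\tag{1}$$
has mean $\nabla\hat f_t(x)$ [2]. Its second moment is of order $d$ [15]. Indeed, the scalar multiplying $u_t$ is an odd $d$-Lipschitz function of $u_t$, so the Poincaré inequality on the sphere gives $\mathbb E\|g_t\|^2\le d^2/(d-1)\le2d$.

Both upper bounds use the following template. As in [3], odd and even blocks are updated separately, which leaves a full block for the calls of each update.

> **Algorithm 1** Blocked two-point algorithm with a linear value oracle
>
> **Inputs:** $T$, $r$, a block length $B\ge d$, an update rule
>
> **Initialization:** $\delta=r/(2T)$, $n=\lceil T/B\rceil$, $x_1=x_2=0$
>
> **for** $b=1,\dots,n$ **do**
> 1. In each round $t$ of block $b$, draw $u_t$, play $(1-1/T)x_b\pm\delta u_t$, and form $g_t$ by (1).
> 2. Let $G_b$ be the sum of these estimates.
> 3. If $b+2\le n$, compute $x_{b+2}$ by the update rule during block $b+1$.

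**Lemma 2.** *If every $x_b$ lies in $\mathcal K+\delta\mathcal B$, then all plays lie in $\mathcal K$, $\mathbb E\|G_b\|^2\le3B^2$, and*
$$\mathbb E\,\mathcal R_T\le3+\mathbb E\sum_{b=1}^n\langle G_b,x_b-x^*\rangle,$$
*where $x^*$ minimizes $\sum_tf_t$ over $\mathcal K$.*

*Proof.* Every play lies in $(1-1/T)\mathcal K+(r/T)\mathcal B\subseteq\mathcal K$. Given the past, the estimates in a block are independent and their means have norm at most one. Hence $\mathbb E\|G_b\|^2\le B^2+2dB\le 3B^2$.

Put $x'=(1-1/T)x_b$. The regret in round $t$ is at most
$$\hat f_t(x')-\hat f_t(x^*)+2\delta\le\langle\nabla\hat f_t(x'),x_b-x^*\rangle+2/T+2\delta .$$
Summing and taking expectations proves the claim. □

## III. REGRET BOUNDS WITH A LINEAR VALUE ORACLE

### A. Strongly convex sets

We use a potential whose value costs one VAL call. It is dual to the squared-gauge regularizer of [1]:
$$\Phi(\theta)=\begin{cases}\eta h(\theta)^2/2,&h(\theta)\le1/\eta,\\ h(\theta)-1/(2\eta),&\text{otherwise.}\end{cases}$$
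Set $\beta=1+1/\alpha$, $B=d+1$, $\eta=1/(B\sqrt{3\beta n})$ and $\tau=\delta/(\eta\beta\sqrt d)$. Starting from $\theta_1=\theta_2=0$, the update is
$$\theta_{b+2}=\theta_b-G_b,\qquad x_{b+2}=\sum_{i=1}^d\frac{\Phi(\theta_{b+2}+\tau e_i)-\Phi(\theta_{b+2})}{\tau}\,e_i.\tag{2}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal K$ be $\alpha$-strongly convex with $\alpha$ known. Algorithm 1 with update (2) is feasible, makes at most one VAL call per round, and satisfies*
$$\mathbb E\,\mathcal R_T\le7\sqrt{(1+1/\alpha)dT}+4 .$$

*Proof.* Each update takes $d+1=B$ calls. Strong convexity gives
$$\langle\theta,\mathrm{LP}(\theta)-x\rangle\ge\tfrac\alpha2\|\theta\|\,\|\mathrm{LP}(\theta)-x\|^2\qquad(x\in\mathcal K).$$
Adding two such inequalities shows that, for nonzero $\theta,\theta'$,
$$\|\mathrm{LP}(\theta)-\mathrm{LP}(\theta')\|\le\frac{2\|\theta-\theta'\|}{\alpha(\|\theta\|+\|\theta'\|)} .$$
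Thus $\Phi$ is differentiable, with $\nabla\Phi(\theta)=\min\{1,\eta h(\theta)\}\mathrm{LP}(\theta)\in\mathcal K$. For $\|\theta'\|\le\|\theta\|$,
$$\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|\le\eta\|\theta-\theta'\|+\eta\|\theta'\|\,\|\mathrm{LP}(\theta)-\mathrm{LP}(\theta')\|\le\eta\beta\|\theta-\theta'\|.$$
It follows that $\|x_b-\nabla\Phi(\theta_b)\|\le\delta$, so Lemma 2 applies. It also follows that
$$\Phi(\theta_b-G_b)\le\Phi(\theta_b)-\langle G_b,\nabla\Phi(\theta_b)\rangle+\tfrac{\eta\beta}2\|G_b\|^2 .$$
Sum over the blocks of one parity and use $\Phi(\theta)\ge\langle\theta,x^*\rangle-1/(2\eta)$. This gives
$$\mathbb E\sum_b\langle G_b,\nabla\Phi(\theta_b)-x^*\rangle\le\frac1{2\eta}+\frac{3\eta\beta nB^2}2=B\sqrt{3\beta n}.$$
Replacing $\nabla\Phi(\theta_b)$ by $x_b$ adds at most $\delta T\le1$ to the total expectation. Hence $\mathbb E\,\mathcal R_T\le2B\sqrt{3\beta n}+4$. If $T\ge B$, use $n\le2T/B$ and $B\le2d$. Otherwise $\mathcal R_T\le2T\le2\sqrt{dT}$. □

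Theorem 1 improves the bound $O(dT^{2/3})$ of [5] to the optimal two-point rate, while receiving one number from the set per round instead of $d$.

### B. General convex sets

Suppose that $m\ge1$ VAL calls are allowed per round. Set $B=\lceil\max\{d,\sqrt{6dT/m}\}\rceil$ and $\eta=1/(B\sqrt n)$. The update is an approximate projection by Frank–Wolfe steps, following [7] and [3]. Put $y=x_b-\eta G_b$ and $z_1=x_b$. For $s\in[n]$, obtain $v_s$ from Lemma 1 at $\theta_s=y-z_s$, and set
$$z_{s+1}=z_s+(v_s-z_s)/n.\tag{3}$$
Choose $x_{b+2}$ uniformly from $z_1,\dots,z_n$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with update (3) is feasible, makes at most $m$ VAL calls per round, and satisfies*
$$\mathbb E\,\mathcal R_T\le C\big(\sqrt{dT}+(d/m)^{1/4}T^{3/4}\big)$$
*for a universal constant $C$.*

*Proof.* If $B>T$, no update occurs and $\mathcal R_T\le2\sqrt{BT}$. Otherwise $n\le2T/B$, and an update takes $n(2d+1)\le6dT/B\le mB$ calls.

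All $z_s$ and $v_s$ lie in $\mathcal K+\delta\mathcal B$, so Lemma 2 applies and $\|v_s-z_s\|\le3$. Expanding $\|\theta_{s+1}\|^2$ and summing gives
$$\frac2n\sum_{s=1}^n\langle\theta_s,v_s-z_s\rangle\le\eta^2\|G_b\|^2+\frac9n .$$
We also have $\|z_s-x^*\|^2=\|y-x^*\|^2-\|\theta_s\|^2+2\langle\theta_s,x^*-z_s\rangle$. Apply Lemma 1, and note that $4\delta(1+\|\theta_s\|)-\|\theta_s\|^2\le6\delta\le3/n$. We obtain
$$\mathbb E\|x_{b+2}-x^*\|^2\le\mathbb E\big[\|x_b-x^*\|^2-2\eta\langle G_b,x_b-x^*\rangle+2\eta^2\|G_b\|^2\big]+12/n,$$
where the last two updates are defined only for the analysis. The blocks of one parity therefore contribute at most $13/(2\eta)+3\eta nB^2\le10B\sqrt n$ to the bound of Lemma 2. Thus the regret is $O(\sqrt{BT})$. □

## IV. LOWER BOUNDS FOR GENERAL SETS AND SMOOTH LOSS FUNCTIONS

The lower bounds apply to a stronger learner. It sees the whole function $f_t$ at the *start* of round $t$, may play any number of points, and may call both oracles. A VAL call costs $1$ and an LP call costs $d$. The learner has *budget $N$* if its total cost never exceeds $N$. It may distribute this cost over the rounds freely.

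### A. Feasible learners

**Theorem 3.** *There are universal constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $T\ge\log^3d$, $d\le N\le dT$ and $r=1/12$. Consider any feasible learner with budget $N$.*

*(a) If $N\le d^3/\log^6d$, some instance satisfying Assumptions 1 and 2 has*
$$\mathbb E\,\mathcal R_T\ge cT\Big(\frac d{N\log d}\Big)^{1/4}.$$

*(b) If $N\le d^{5/2}/\log^6d$, some such instance with $1$-smooth losses has*
$$\mathbb E\,\mathcal R_T\ge cT\Big(\frac d{N\log d}\Big)^{1/3}.$$

The proof attaches a hidden Gaussian vector to every vertex of the set. We first describe what exact values reveal about such vectors.

Let $z_1,\dots,z_M$ be independent standard Gaussian vectors in $\mathbb R^p$. A *max query* specifies $\theta\in\mathbb R^p$ and offsets $b_l\in[-\infty,\infty)$, at least one of them finite. It returns $\max_l(b_l+\langle\theta,z_l\rangle)$ and the smallest maximizing index, called the *winner*. After a sequence of queries, define:

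- $V_l$, the span of the directions of the queries won by $l$;
- $\pi_l$, the projection of $z_l$ onto $V_l$, which the answers determine;
- $\gamma_l$, the law of $\pi_l$ plus a standard Gaussian vector in $V_l^\perp$;
- $S_l$, the convex set of values of $z_l$ compatible with the queries lost by $l$;
- $\varphi_l=\|\pi_l\|^2/4-\log\gamma_l(S_l)$.

**Lemma 3.** *Every deterministic adaptive sequence of $Q$ max queries has the following properties.*

*(i) Given the answers, the $z_l$ are independent with laws $\gamma_l(\cdot\mid S_l)$.*

*(ii) $\mathbb E\exp(\sum_l\varphi_l)\le(\sqrt2M)^Q$.*

*(iii) For each $l$ and each integer $s\ge0$, $\ \mathbb E\big[e^{\varphi_l}\mathbf 1\{l\text{ wins at most }s\text{ times}\}\big]\le(1+\sqrt2Q)^s$.*

The product structure in (i) is used in [20]. Part (iii) does not depend on $M$, which lets us use exponentially many vertices. The proof is in Appendix A.

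**The losses.** The following setup serves both lower bounds. Put $a=1$ in case (a) and $a=2$ in case (b). Define
$$n=\Big\lceil\big(10^7N\log d/d\big)^{a/(a+1)}\Big\rceil,\qquad\varepsilon=n^{-1/2}.\tag{4}$$
For large $d$, the hypotheses give $n\le\min\{T,d/\log^2d\}$. Both claimed bounds are of order $T\varepsilon$.

Choose a multiple $p$ of $n$ with $d/4\le p\le(d-1)/3$. Write the first $1+3p$ coordinates of a point as
$$(x^0,x^U,x^Y,x^Z)\in\mathbb R\times\mathbb R^p\times\mathbb R^p\times\mathbb R^p .$$
All vertices below vanish in the remaining coordinates.

Take $n$ disjoint blocks of $q$ coordinates of $x^U$, with $q$ specified later. Let $u_j$ have independent uniform entries $\pm q^{-1/2}$ on block $j$ and zeros elsewhere. There are $n$ phases of $\lfloor T/n\rfloor$ rounds, followed by zero losses. The loss throughout phase $j$ is
$$F_j(x)=1+\varepsilon-x^0-\langle u_j,x^U\rangle+\Pi_a(x^Y).$$
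Here $\Pi_1(y)=\|y\|$, while $\Pi_2(y)$ equals $\|y\|^2/2$ for $\|y\|\le1$ and $\|y\|-1/2$ otherwise. The last two terms of $F_j$ follow [3]. The coordinate $x^0$ makes a large inner ball useless to the learner.

Our sets will lie between $\mathcal B/4$ and $3\mathcal B$. Passing to $\mathcal K/3$ and $F_j(3x)/9$ gives the required normalization, including $1$-smoothness for $a=2$, and divides the regret by $9$. We work with the unscaled instance.

**Lemma 4.** *Let $x=\omega_0b+\sum_v\omega_vv$ be a convex combination with $b\in\mathcal B/4$. Suppose that each $v$ has $v^0=1$ and $\langle u_j,v^U\rangle\le\varepsilon$, and that $v^Y$ is a standard basis vector. Then $y=\sum_v\omega_vv^Y$ satisfies $\sum_v\omega_v^2\le\|y\|^2\le1$, and*
$$F_j(x)\ge\frac{\omega_0}3+\sum_v\omega_v\big(\varepsilon-\langle u_j,v^U\rangle\big)+\Pi_a(y)\ge0.$$

*Proof.* The bounds on $\|y\|$ hold because the weights are nonnegative and sum to at most one. The affine part of $F_j$ is at least $1-\sqrt2/4$ at $b$. Moreover, $\Pi_a(x^Y)\ge\Pi_a(y)-\omega_0/4$, and $1-\sqrt2/4-1/4>1/3$. □

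Let $\bar x_j$ be the average of all points played in phase $j$. Suppose that every $\bar x_j$ lies in $\mathcal K$, that every $F_j$ is nonnegative on $\mathcal K$, and that some $x^*\in\mathcal K$ has $\max_jF_j(x^*)=o(\varepsilon)$. By convexity, for large $d$,
$$F_j(\bar x_j)\ge\varepsilon/16\ \text{ in at least }n/2\text{ phases}\quad\Longrightarrow\quad\mathcal R_T\ge T\varepsilon/100.\tag{5}$$

In both constructions, LP returns the first maximizing vertex in a fixed order. If no vertex is a maximizer, it returns the maximizer on the ball. We extend the learner arbitrarily, within its budget, to sets outside the permitted class.

*Proof of Theorem 3.* **Step 1: the set.** Take $q=\lceil50\log d\rceil$, so that $nq=o(p)$. For each $l=(\sigma,i)\in\{\pm1\}^{nq}\times[p]$, draw an independent standard Gaussian vector $z_l\in\mathbb R^p$. Set
$$v_l=\big(1,\ \varepsilon\sigma/\sqrt q,\ e_i,\ z_l/\sqrt p\big),\qquad\mathcal K=\operatorname{conv}\big(\mathcal B/4\cup\{v_l\}\big),$$
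where $\sigma$ is padded with zeros. The set is independent of the losses and has $M=e^{o(p)}$ vertices.

The event $\mathcal E=\{\|z_l\|\le2\sqrt p\text{ for all }l\}$ has probability $1-o(1)$, and it implies $\mathcal K\subseteq3\mathcal B$. Lemma 4 gives $F_j\ge0$ on $\mathcal K$. Let $x^*$ be the average of the $p$ vertices whose signs agree with $u_1,\dots,u_n$. Then $F_j(x^*)\le p^{-1/2}=o(\varepsilon)$ for every $j$.

**Step 2: few vertices are exposed.** One max query answers a VAL call. At most $1+p\le d$ max queries answer an LP call: find the winner, then read its coordinates with all other offsets equal to $-\infty$. Given its seed and the losses, the learner is thus simulated by a deterministic strategy with at most $N$ max queries.

Call a vertex *exposed* once it has won more than $s=\lfloor p/(20000\log d)\rfloor$ queries. By (4), at most $N/(s+1)\le n^{1+1/a}/2$ vertices are ever exposed. Hence at least $n/2$ phases expose at most $n^{1/a}$ new vertices each.

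Two further events have probability $1-o(1)$. The first is
$$\varphi_l\le p/1000\quad\text{at all times, for all unexposed }l.\tag{6}$$
Indeed, Lemma 3(iii), Markov's inequality and a union bound give failure probability at most $MN(1+\sqrt2N)^se^{-p/1000}$, and $(1+\sqrt2N)^s\le e^{p/5000}$. The second is
$$\langle u_j,v_l^U\rangle\le\varepsilon/2\quad\text{for every }j\text{ and every }l\text{ exposed before phase }j.\tag{7}$$
Those vertices are selected independently of $u_j$, so Hoeffding's inequality bounds the failure probability by $nNe^{-q/8}$.

**Step 3: the unexposed vertices can all be moved in one direction.** This step resembles the width argument of [10]. Fix $j$ and condition on the seed, the losses and the max-query answers up to the end of phase $j$. These data determine $x=\bar x_j$.

By feasibility and Fubini's theorem, the posterior almost surely gives mass zero to $\mathcal E\cap\{x\notin\mathcal K\}$. Almost surely on $\mathcal E$, it gives positive mass to $\mathcal E$, and $\|x\|\le3$. Fix data with these properties for which (6) holds. Let $A_l$ be the support of the posterior of $z_l$ restricted to $\{\|z_l\|\le2\sqrt p\}$.

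We claim that there are $w\in\mathbb R^p$ and points $\hat z_l\in A_l$ with
$$\|w\|\le2\sqrt p,\qquad\langle w,x^Z\rangle\ge-\frac{\sqrt p}{32},\qquad\langle w,\hat z_l\rangle<\begin{cases}p/32,&l\text{ exposed},\\-p/2,&l\text{ unexposed}.\end{cases}\tag{8}$$
For exposed $l$, fix any $\hat z_l\in A_l$. Draw a standard Gaussian vector $w$. Since at most $N$ vertices are exposed, all the conditions that do not involve unexposed vertices hold with probability $1-o(1)$.

Let $l$ be unexposed, and let $P_l$ project onto $V_l^\perp$. For large $d$ we have $\dim V_l\le p/100$, and (6) gives
$$\|\pi_l\|\le0.07\sqrt p,\qquad\gamma_l(A_l)\ge e^{-p/1000}-e^{-p/2}\ge\tfrac12e^{-p/1000}.$$
The point $\pi_l-P_lw$ has law $\gamma_l$. A standard Gaussian measure satisfies
$$\gamma(A)\,\gamma\{z:\operatorname{dist}(z,A)\ge t\}\le e^{-t^2/4}$$
by [12]. Therefore, except with probability $2e^{-3p/2000}$, some $\hat z_l\in A_l$ is within $\sqrt p/10$ of $\pi_l-P_lw$. The chi-square tail bound gives $\|P_lw\|^2\ge0.9p$, except with probability $e^{-p/500}$. When both events hold and $\|w\|\le2\sqrt p$,
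$$\langle w,\hat z_l\rangle\le-0.9p+2\sqrt p\,(0.07+0.1)\sqrt p<-p/2 .$$
A union bound over the $e^{o(p)}$ vertices proves (8).

By Lemma 3(i), there is positive posterior probability that $\mathcal E$ holds and that all the $z_l$ satisfy the strict inequalities in (8). Hence $x$ belongs to the set generated by some such configuration. Write $x$ as a convex combination in that configuration. Let $\omega_0$ be the weight of the ball. Let $\omega_1,\omega_2,\omega_3$ be the total weights of the vertices exposed before phase $j$, exposed during it, and still unexposed. Taking the inner product of $x^Z$ with $w/\sqrt p$ gives
$$-\frac1{32}\le\frac{\omega_0}2+\frac1{32}-\frac{\omega_3}2,\qquad\text{and hence}\qquad2\omega_0+\omega_1+\omega_2\ge\frac78.$$

**Step 4: the regret.** The losses do not involve $x^Z$, and the other coordinates of the vertices are the same in every configuration. Lemma 4 and (7) therefore give
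$$F_j(x)\ge\omega_0/3+\varepsilon\omega_1/2+\Pi_a(y).$$
Suppose that phase $j$ exposes at most $n^{1/a}$ vertices. If $\omega_2\ge1/2$, then $\|y\|^2\ge n^{-1/a}/4$, so $\Pi_a(y)\ge\varepsilon/8$. Otherwise $2\omega_0+\omega_1\ge3/8$, and the first two terms sum to at least $\varepsilon/16$.

By (5), with probability $1-o(1)$ both $\mathcal E$ and $\mathcal R_T\ge T\varepsilon/100$ hold. By averaging, some fixed instance in $\mathcal E$ has this regret with probability at least $0.9$. On that instance $\mathcal R_T\ge-o(T\varepsilon)$ almost surely, so the expected regret is $\Omega(T\varepsilon)$. □

Taking $N=mT$ in Theorem 3(a) and comparing with Theorem 2 gives the following.

**Corollary 1.** *Let $d\ge d_0$, $1\le m\le T/d$ and $mT\le d^3/\log^6d$. Under Assumptions 1 and 2 with $r=1/12$, the minimax expected regret of feasible learners with two-point feedback and $m$ VAL calls per round lies between*
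$$c\Big(\frac d{m\log d}\Big)^{1/4}T^{3/4}\qquad\text{and}\qquad2C\Big(\frac dm\Big)^{1/4}T^{3/4}.$$

In particular, for $d\le T\le d^2/\log^3d$, regret $O(\sqrt{dT})$ on general sets requires $\Omega(T/(d\log d))$ values per round, and $\lceil T/d\rceil$ suffice. On strongly convex sets with fixed $\alpha$, one suffices.

### B. Learners that may be infeasible

The proof of Theorem 3 exploits alternative sets of very small posterior probability. A learner that applies a two-point estimator to VAL would typically be feasible only with high probability, so that proof does not cover it. The next theorem does. Its proof is in Appendix B.

**Theorem 4.** *Let $c,d,T,N,r$ be as in Theorem 3, with $c$ small enough and $d_0$ large enough. Consider any learner with budget $N$, feasible or not.*

*(a) If $N\le d^{5/3}/\log^6d$, there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $0.9$, either some play lies outside $\mathcal K$ or $\mathcal R_T\ge cT(d/(N\log d))^{1/4}$.*

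*(b) If $N\le d^{3/2}/\log^6d$, the same holds with $1$-smooth losses and exponent $1/3$ in place of $1/4$.*

The choice $N=dT$ covers the model of [5], with one linear optimization per round. For smooth losses and $\log^3d\le T\le\sqrt d/\log^6d$, it gives regret $\Omega(T^{2/3}/\log^{1/3}d)$. Thus no dimension-free bound can improve the exponent $2/3$, even on well-rounded sets and with a constant probability of infeasibility.

## V. CONCLUSION

When both the losses and the constraint set are accessed through values, curvature of the set and smoothness of the losses are not interchangeable. Strong convexity of the set gives regret $O(\sqrt{dT})$ from three numbers per round. Without it, the regret is of order $d^{1/4}T^{3/4}$ up to a logarithmic factor, and smooth losses still incur $\Omega((d/\log d)^{1/3}T^{2/3})$, over the stated ranges of horizons. We have not proved a matching upper bound for smooth losses, and we have not determined the minimax regret for longer horizons.

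## APPENDIX

### A. Proof of Lemma 3

Fix $J\subseteq[M]$ and condition on $(z_l)_{l\notin J}$. Put
$$\Gamma=\bigotimes_{l\in J}\gamma_l,\qquad S=\prod_{l\in J}S_l,\qquad\Psi=\exp\Big(\sum_{l\in J}\varphi_l\Big).$$
We show by induction that the posterior of $(z_l)_{l\in J}$ is $\Gamma(\cdot\mid S)$, and we bound the growth of $\Psi$. Primes denote quantities after the next query, whose direction is $\theta$. Expectations in the induction step are conditional on the past.

Consider the event that a given $i\in J$ wins. If $\theta\notin V_i$, let $\zeta$ be the coordinate of $z_i$ along the normalized component of $\theta$ orthogonal to $V_i$. Under $\Gamma$ it has the standard normal law $\nu$, and conditioning $\Gamma$ on it gives $\Gamma'$. If $\theta\in V_i$, take $\zeta=0$ and let $\nu$ be the point mass at zero.

Given $\zeta$, the event that $i$ wins imposes one linear inequality, possibly strict or trivial, on each other vector. For indices in $J$, these inequalities define $S'$. For indices outside $J$, they restrict $\zeta$ to some set $Z$. On this event, the joint law of $\zeta$ and $z=(z_l)_{l\in J}$ is therefore
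$$\frac{\mathbf 1_Z(\zeta)\,\mathbf 1_{S'}(z)}{\Gamma(S)}\,\Gamma'(dz)\,\nu(d\zeta).$$
Thus $\Gamma'(S')>0$ almost surely, and the new posterior is $\Gamma'(\cdot\mid S')$. Since $\Psi'/\Psi=e^{\zeta^2/4}\Gamma(S)/\Gamma'(S')$,
$$\mathbb E\big[(\Psi'/\Psi)\mathbf 1\{i\text{ wins}\}\big]\le\int e^{\zeta^2/4}\,\nu(d\zeta)\le\sqrt2.$$

If the winner lies outside $J$, only one answer is possible and $\Gamma'=\Gamma$. This event has probability $\Gamma(S')/\Gamma(S)$, and the new posterior is $\Gamma(\cdot\mid S')$. The corresponding expectation is at most $1$. This completes the induction, and $J=[M]$ gives (i).

Now prescribe, for every query, either its winner in $J$ or that its winner lies outside $J$. If $k$ queries are assigned to $J$, the expectation of the final $\Psi$ restricted to this pattern is at most $2^{k/2}$. Summing over the patterns for $J=[M]$ gives (ii). For $J=\{l\}$, it gives (iii), because $\sum_{k\le s}\binom Qk2^{k/2}\le(1+\sqrt2Q)^s$. □

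### B. Proof of Theorem 4

We use the following consequence of the Brascamp–Lieb inequality [4]. Let $X$ be a standard Gaussian vector on an affine subspace, conditioned on a convex set of positive measure. Then $X$ and all its exponential tilts have covariance at most $I$. Hence $\mathbb Ee^{\langle v,X-\mathbb EX\rangle}\le e^{\|v\|^2/2}$ for all $v$. By Jensen's inequality, every event $A$ of positive probability satisfies
$$\|\mathbb E[X\mid A]-\mathbb EX\|^2\le2\log(1/\mathbb P(A)).\tag{9}$$

The next lemma is the posterior mean energy bound of Zhang et al. [20], stated for untruncated Gaussians and arbitrary offsets. We give a short proof from Lemma 3.

**Lemma 5.** *Let $M\ge3$, and let $\mathcal H$ be the answers to $Q$ deterministic adaptive max queries. Then*
$$\mathbb E\Big\|\mathbb E\Big[\sum_lz_l\,\Big|\,\mathcal H\Big]\Big\|^2\le100\,Q\log M.$$

*Proof.* Let $\Delta_{l,t}$ be the change in the posterior mean of $z_l$ at query $t$, and let $I_t$ be the winner. Martingale increments are orthogonal. Separating the winner from the losers therefore bounds the left side by
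$$2\sum_{t,l}\mathbb E\|\Delta_{l,t}\|^2+2\sum_t\mathbb E\Big(\sum_{l\ne I_t}\|\Delta_{l,t}\|\Big)^2.\tag{10}$$
The first term equals $2\sum_l\mathbb E\|\mathbb E[z_l\mid\mathcal H]\|^2$. By (9),
$$\|\mathbb E[z_l\mid\mathcal H]\|^2\le\|\pi_l\|^2-2\log\gamma_l(S_l)\le4\varphi_l.$$
Lemma 3(ii) and Jensen's inequality thus bound the first term by $8Q\log(\sqrt2M)$.

For the second term, condition on the history before query $t$. The answer conditions each loser $l$ on an event $A_l$, whose probability we write as $e^{-s_l}$. Put $W=\sum_{l\ne I_t}s_l$.

Order the possible answers by value, with smaller indices ranking higher in ties. Let $U$ be the distribution function of the answer, evaluated at the actual answer. Then $\mathbb P(U\le u)\le u$, and independence of the vectors gives $U\le e^{-W}$. Hence $\mathbb P(W\ge s)\le e^{-s}$, and $\mathbb EW^2\le2$.

Fix the answer and put $\lambda=\sqrt{2\log M}$. If $e^{-s_l}<1/2$, then (9) gives $\|\Delta_{l,t}\|\le\sqrt{2s_l}\le2s_l$. Otherwise, let $X$ be the centered coordinate, in the direction of $\Delta_{l,t}$, of a sample from the old posterior of $z_l$. Its sub-Gaussian tail gives
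$$\|\Delta_{l,t}\|=e^{s_l}\,\mathbb E[-X\mathbf 1_{A_l^c}]\le2\big(\lambda s_l+\mathbb E(-X-\lambda)_+\big)\le2\lambda s_l+2/M .$$
Thus $\sum_{l\ne I_t}\|\Delta_{l,t}\|\le2\lambda W+2$, whose second moment is at most $32\log M+8$. Substitution into (10) proves the lemma. □

**Lemma 6.** *Let $w,z_1,\dots,z_M$ be independent standard Gaussian vectors, with $M\ge3$. Any unit vector $\xi$ computed from $Q$ max queries on the points $\varepsilon w+z_l$ satisfies*
$$\mathbb E\langle w,\xi\rangle^2\le1+100\,\varepsilon^2Q\log M .$$

*Proof.* The Gaussian vector $w-\varepsilon\sum_lz_l$ is uncorrelated with every $\varepsilon w+z_l$. It is therefore independent of the answers $\mathcal H$, so
$$\mathbb E[w\mid\mathcal H]=\varepsilon\,\mathbb E\Big[\sum_lz_l\,\Big|\,\mathcal H\Big].$$
Given $w$, the queries are max queries on the $z_l$ with shifted offsets. Conditioning additionally on $w$, Jensen's inequality and Lemma 5 give $\mathbb E\|\mathbb E[w\mid\mathcal H]\|^2\le100\varepsilon^2Q\log M$.

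Each answer imposes one linear equation and finitely many linear inequalities on $(w,z_1,\dots,z_M)$. Apply the induction of Appendix A to this single Gaussian vector. It shows that the posterior is standard Gaussian on an affine subspace, conditioned on a convex set. Hence $\operatorname{Var}(\langle w,\xi\rangle\mid\mathcal H)\le1$. Adding the two bounds proves the claim. □

*Proof of Theorem 4.* We use the setup of Section IV-A with $q=p/n$. The hypotheses now give $n\le d^{1/3}/\log^2d$ for large $d$. Therefore
$$\kappa:=\frac{\log d}{\sqrt d}=o(\varepsilon^3).$$
Each phase will have its own group of vertices, displaced by a fresh hidden vector. Later groups will be invisible to the oracles. A feasible point with small loss will reveal the current displacement, which Lemma 6 shows to be expensive.

**Step 1: the set.** For $j\in[n]$, $i\in[p]$ and $l\in[3p]$, draw independent vectors $w_j,z_{j,i,l}\sim\mathcal N(0,I_p/p)$. Define
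$$c_{j,i}=\Big(1,\ \varepsilon\sum_{k\le j}u_k,\ e_i,\ \varepsilon\sum_{k\le j}w_k\Big),\qquad v_{j,i,l}=c_{j,i}+(0,0,0,z_{j,i,l}).$$
With $\lambda_j=1-8j\kappa$, put
$$\mathcal K_j=\operatorname{conv}\big(\mathcal B/4\cup\{\lambda_kv_{k,i,l}:k\le j\}\big),\qquad\mathcal K=\mathcal K_n .$$
Vertices of earlier groups come first in the tie-breaking order.

Let $\mathcal E$ be the event that the following two statements hold.

- The Gram matrix of all the $w_j$ and $z_{j,i,l}$ differs entrywise from the identity by at most $\kappa$.
- For every $j$ and $i$, the origin lies in $\operatorname{conv}\{z_{j,i,l}:l\in[3p]\}$.

Each Gram entry violates its bound with probability $e^{-\Omega(\log^2d)}$. By Wendel's theorem [19], each hull misses the origin with probability $\mathbb P(\mathrm{Bin}(3p-1,\frac12)\le p-1)=e^{-\Omega(p)}$. Hence $\mathbb P(\mathcal E)=1-o(1)$.

On $\mathcal E$ we have $\mathcal K\subseteq3\mathcal B$ and $\lambda_jc_{j,i}\in\mathcal K_j$. The point $x^*=p^{-1}\sum_i\lambda_nc_{n,i}$ lies in $\mathcal K$ and satisfies
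$$F_j(x^*)\le16n\kappa+p^{-1/2}=o(\varepsilon).$$
Moreover, $\mathcal K$ is contained in the hull of $\mathcal B/4$ and the unscaled points $v_{k,i,l}$. Thus Lemma 4 applies to every point of $\mathcal K$.

**Step 2: later groups are invisible.** The factors $\lambda_j$ play the role of the decreasing offsets in [14]. Consider the *simulated game* in which the calls of phase $j$ are answered from $\mathcal K_j$. Its history through phase $j$ is independent of all $u_k,w_k,z_{k,i,l}$ with $k>j$.

Let $\theta$ be a query of phase $j$, and let $k>j$. Given $\theta$, the variable $\langle\theta,v_{k,i,l}-c_{j,i}\rangle$ is centered and sub-Gaussian with variance proxy $2\|\theta\|^2/p$. Given $\bar x_j$, the variable $\langle u_k,\bar x_j^U\rangle$ is centered with variance proxy $n\|\bar x_j\|^2/p$. There are polynomially many such variables. Hence, with probability $1-o(1)$, all of them satisfy
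$$\langle\theta,v_{k,i,l}-c_{j,i}\rangle\le\kappa\|\theta\|,\qquad|\langle u_k,\bar x_j^U\rangle|\le\kappa\sqrt n\,\|\bar x_j\|.\tag{11}$$

Let $h_j$ be the support function of $\mathcal K_j$, so that $h_j(\theta)\ge\|\theta\|/4$. On $\mathcal E$ and (11),
$$\langle\theta,\lambda_kv_{k,i,l}\rangle\le\frac{\lambda_k}{\lambda_j}h_j(\theta)+\kappa\|\theta\|\le(1-8\kappa)h_j(\theta)+\kappa\|\theta\|\le h_j(\theta)-\kappa\|\theta\|.$$
Later vertices are therefore strictly suboptimal for every nonzero query. At $\theta=0$ the answers agree by the tie-breaking rule. By induction over the calls, the real and simulated games coincide on these events.

**Step 3: the displacement is hard to estimate.** We work in the simulated game. Let $P_j$ project onto the orthogonal complement of $w_1,\dots,w_{j-1}$. Let $\xi_j$ be the unit vector along $P_j\bar x_j^Z$, or $e_1$ if this projection vanishes. Call phase $j$ *lucky* if its cost is at most $4N/n$ and
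$$\langle w_j,\xi_j\rangle^2\ge\varepsilon^2n^{1/a}/16.\tag{12}$$

Condition on the seed, the losses and all Gaussian vectors of earlier groups. As in the proof of Theorem 3, a phase of cost at most $4N/n$ can be simulated by at most $4N/n$ max queries on the $3p^2$ points $\varepsilon w_j+z_{j,i,l}$. Stop the simulation if the cost would exceed this limit. Lemma 6, rescaled by $\sqrt p$, and Markov's inequality give
$$\mathbb P(j\text{ is lucky})\le\frac{16}{\varepsilon^2n^{1/a}}\cdot\frac{1+400\,\varepsilon^2(N/n)\log(3p^2)}p\le o(1)+\frac{51200\,N\log d}{d\,n^{1+1/a}}\le\frac1{100}.$$
The last step uses (4). With probability at least $0.96$, at most $n/4$ phases are lucky. At most $n/4$ phases cost more than $4N/n$. Thus, with probability at least $0.96$, inequality (12) fails in at least $n/2$ phases.

**Step 4: a good feasible point estimates the displacement.** Assume $\mathcal E$ and (11). We show that (12) holds whenever $x=\bar x_j$ lies in $\mathcal K$ and $F_j(x)<\varepsilon/16$.

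Write $x=\omega_0b+\sum\omega_{k,i,l}v_{k,i,l}$ as in Lemma 4. Let $W_k$ be the total weight of groups $k,\dots,n$. That lemma gives $\omega_0\le3\varepsilon/16$, bounds the weight of the groups before $j$ by $1/16$, and gives $\Pi_a(y)\le\varepsilon/16$. Consequently,
$$W_j\ge3/4,\qquad\sum\omega_{k,i,l}^2\le\|y\|^2\le n^{-1/a}.$$
The $u_k$ are orthonormal, and $\langle u_k,x^U\rangle=\varepsilon W_k+\omega_0\langle u_k,b^U\rangle$. Hence (11) and $\|x\|\le3$ imply
$$\varepsilon\Big(\sum_{k>j}W_k^2\Big)^{1/2}\le\omega_0/4+3\kappa n\le\varepsilon .$$

We have $P_jx^Z=P_jX$, where
$$X=\omega_0b^Z+\varepsilon\sum_{k\ge j}W_kw_k+\sum\omega_{k,i,l}z_{k,i,l}.$$
The coefficients of the Gaussian vectors in $X$ have sum of squares at most $2\varepsilon^2+n^{-1/a}\le3n^{-1/a}$. By the Cauchy–Schwarz inequality, their sum is at most $\sqrt2+1<3$. The Gram bound therefore gives
$$\|X\|\le\omega_0/4+\sqrt{3n^{-1/a}+9\kappa}\le2n^{-1/(2a)}$$
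and
$$\langle w_j,X\rangle\ge\varepsilon W_j-3\kappa-\omega_0\|w_j\|/4\ge2\varepsilon/3 .$$
The Gram matrix of $w_1,\dots,w_{j-1}$ has smallest eigenvalue at least $1-n\kappa\ge1/2$. Hence $\|w_j-P_jw_j\|\le\sqrt{2n}\,\kappa=o(\varepsilon)$. It follows that $\langle w_j,P_jX\rangle\ge\varepsilon/2$. Since $\|P_jX\|\le2n^{-1/(2a)}$, this proves (12).

Combine Steps 2–4 with (5). With probability at least $0.96-o(1)$, the event $\mathcal E$ holds and either some play is infeasible or $\mathcal R_T\ge T\varepsilon/100$. Averaging gives a fixed instance in $\mathcal E$ on which this has probability at least $0.9$. Rescaling as in Section IV-A and substituting (4) completes the proof. □
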